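# Exact implicit multifunction theorems in arbitrary Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coderivative conditions are known to be sufficient for the metric regularity of closed multifunctions between Banach spaces. With Fréchet coderivatives, they are necessary and sufficient in Asplund spaces. We remove the Asplund assumption. On every real Banach space we construct a subdifferential which coincides with the limiting subdifferential in finite dimensions and obeys fuzzy sum and chain rules under the usual Lipschitz assumptions. Its coderivative gives the exact modulus of metric regularity of every closed multifunction. It also yields a necessary and sufficient implicit multifunction theorem for closed multifunctions depending lower semicontinuously on a parameter. The construction rests on a characterization, by weak* dentability, of the pseudometrics in which subgradients can be localized.

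The subdifferential depends on the norm and need not commute with the addition of linear mappings. We prove that this is unavoidable: an exact coderivative which is independent of the norm, or which commutes with the addition of rank-one operators, exists if and only if the domain space is Asplund.

**Mathematics Subject Classification:** 49J52, 49J53, 46B22, 90C31.

**Key words:** Metric regularity, Implicit multifunction, Coderivative, Fuzzy calculus, Dentability, Non-Asplund space.

## 1 Introduction

All Banach spaces in this paper are real and nonzero. We write $B_Z$ for the closed unit ball of a Banach space $Z$ and $B(z,r)$ for an open ball. Products carry the maximum norm, so their duals carry the sum norm. A multifunction $F:X\rightrightarrows Y$ between Banach spaces is *closed* if its graph $\operatorname{gph}F$ is closed. It is *metrically regular* at $(\bar x,\bar y)\in\operatorname{gph}F$ with modulus $\tau>0$ if

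$$d(x,F^{-1}(y))\le \tau\, d(y,F(x))\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y). \tag{1}$$

The infimum of such $\tau$ is denoted by $\operatorname{reg}F(\bar x,\bar y)$.

A basic task of variational analysis is to compute this number from dual data. Following Ngai, Tron & Théra [20], we call $\partial$ an *abstract subdifferential* on $Z$ if it assigns sets $\partial f(z)\subseteq Z^*$ to functions $f:Z\to\mathbb R\cup\{+\infty\}$, its values on indicator functions $\delta_C$ of closed sets are cones, and the following conditions hold.

(C1) On lower semicontinuous (l.s.c.) convex functions, $\partial$ is the subdifferential of convex analysis.

(C2) $\partial f(z)$ depends only on the values of $f$ near $z$.

(C3) Suppose that $f$ is l.s.c., $g$ is convex and Lipschitz, and $f+g$ has a finite local minimum at $z$. Then for every $\varepsilon>0$ there are $z_1,z_2$ within $\varepsilon$ of $z$, with $|f(z_1)-f(z)|<\varepsilon$, and $z_1^*\in\partial f(z_1)$, $z_2^*\in\partial g(z_2)$ with $\|z_1^*+z_2^*\|<\varepsilon$.

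The associated normal cone is $N(C,z)=\partial\delta_C(z)$. For $Z=X\times Y$, the coderivative is
$$D^*F(x,y)(y^*)=\{x^*:(x^*,-y^*)\in N(\operatorname{gph}F,(x,y))\}.$$
Put
$$c_\partial F(\bar x,\bar y):=\sup_{\delta>0}\ \inf\big\{\|x^*\|:\ (x,y)\in\operatorname{gph}F\cap B((\bar x,\bar y),\delta),\ x^*\in D^*F(x,y)(y^*),\ \|y^*\|=1\big\}.$$
For every abstract subdifferential and every closed $F$, one has

$$1/\operatorname{reg}F(\bar x,\bar y)\ \ge\ c_\partial F(\bar x,\bar y); \tag{2}$$

see [2], [11], and, for implicit multifunctions, [15], [20]. Equality holds for the Fréchet subdifferential when $X$ and $Y$ are Asplund spaces ([18], [17], [12, Theorem 5.22]). The parametric result [20, Corollary 13] is accordingly a sufficient condition in Banach spaces and a characterization in Asplund spaces.

This leaves out $\ell_1$, $L^1$, $L^\infty$ and $C[0,1]$. In such spaces the Fréchet subdifferential is too small to satisfy (C3), while the subdifferentials of Clarke and Ioffe are too large to give equality in (2). The dual characterizations known to us outside Asplund spaces need further assumptions, such as convexity of the graph, compactness conditions or finite dimensionality; see [3], [14]. There are exact primal criteria in all Banach spaces ([20, Theorem 8], [13]). For recent work on the role of the Asplund property in dual conditions, see [9], [22].

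We show that *on every product of Banach spaces there is a canonical abstract subdifferential for which (2) is an equality for all closed multifunctions*, and we prove the corresponding implicit multifunction theorem (Theorem 9). The reason is the following. Outside Asplund spaces, subgradients cannot in general be confined to sets of small norm diameter. They can, however, always be confined to sets which are small in finitely many directions and on which the dual norm is almost constant. This is all the information that the regularity criterion uses.

The resulting subdifferential $\partial_\kappa$ is the smallest abstract subdifferential that is closed under weak* convergence together with convergence of the norms. It does not satisfy $\partial(f+z^*)=\partial f+z^*$ for all $z^*$, a property which some axiom systems require. Theorem 15 shows that an exact coderivative on a non-Asplund domain must give up the corresponding rule.

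Several ingredients come from earlier work. Supporting a function by minima of linear functionals is related to Demyanov's exhausters [4]. Localization in finitely many directions is the idea behind Ioffe's approximate subdifferential [10], whose minimality property is the model for ours. Dentable mappings were studied by García-Lirola & Raja [8]. Almost maximal difference quotients, combined with slices, are a familiar tool in the differentiability theory of Lipschitz functions [21], [16].

Section 2 contains the localization theorem. In Section 3 we construct the subdifferential, establish its calculus and characterize error bounds. Section 4 is devoted to implicit multifunctions, and Section 5 to smooth perturbations and changes of norm.

## 2 Supporting sets and dentable gauges

Let $Z$ be a Banach space, and let $\mathcal K$ be the family of nonempty weak* compact convex subsets of $Z^*$. For $K\in\mathcal K$, put
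$$\sigma_K(h)=\max_{\xi\in K}\langle\xi,h\rangle,\qquad m_K(h)=\min_{\xi\in K}\langle\xi,h\rangle=-\sigma_K(-h).$$
We say that $K\in\mathcal K$ *supports* $f$ at $x\in\operatorname{dom}f$ if

$$f(x+h)\ge f(x)+m_K(h)\quad\text{for all }h\text{ near }0. \tag{3}$$

We also write $U(f,x,\varepsilon)=\{u:\|u-x\|<\varepsilon,\ |f(u)-f(x)|<\varepsilon\}$.

A *gauge* is a pseudometric $\rho$ on $Z^*$ such that
$$\rho(\xi,\zeta)\le\|\xi-\zeta\|\quad\text{and}\quad\rho(t\xi,t\zeta)=t\rho(\xi,\zeta)\quad\text{for }t>0.$$
A *slice* of $C\in\mathcal K$ is a set
$$S(C,e,\alpha)=\{\xi\in C:\langle\xi,e\rangle\ge\sigma_C(e)-\alpha\},\qquad e\in Z,\ \alpha>0.$$
The gauge $\rho$ is *dentable* if every $C\in\mathcal K$ has slices of arbitrarily small $\rho$-diameter. By the theorem of Namioka & Phelps [19], the norm distance is dentable if and only if $Z$ is Asplund.

We use Ekeland's principle [6] in the following form. If $\psi$ is l.s.c. and bounded below on a complete metric space, $\psi(a)<+\infty$ and $\eta>0$, then there is a point $b$ which minimizes $\psi+\eta d(\cdot,b)$ and satisfies $\psi(b)+\eta d(a,b)\le\psi(a)$.

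**Theorem 1** *For a gauge $\rho$ on the dual of a Banach space $Z$, the following statements are equivalent.*

*(i) $\rho$ is dentable.*

*(ii) Whenever $K$ supports an l.s.c. function $f$ at $x$ and $\varepsilon>0$, there are $u\in U(f,x,\varepsilon)$ and a set $K'$ supporting $f$ at $u$ such that*
$$K'\subseteq K+\varepsilon B_{Z^*}\quad\text{and}\quad\operatorname{diam}_\rho K'\le\varepsilon .$$

*Proof.* $(ii)\Rightarrow(i)$. Let $C\in\mathcal K$ and $f=m_C$. Since $C$ supports $f$ at $0$, some $K'$ with $\operatorname{diam}_\rho K'\le\varepsilon$ supports $f$ at a point $u$, say for $\|h\|\le r$. If $\xi\in S(C,-u,\varepsilon r)$ and $\|h\|=r$, then
$$m_{K'}(h)\le f(u+h)-f(u)\le\langle\xi,h\rangle+\varepsilon\|h\|.$$
By homogeneity and separation, $\xi\in K'+\varepsilon B_{Z^*}$. Hence this slice has $\rho$-diameter at most $3\varepsilon$.

$(i)\Rightarrow(ii)$. Put $\eta=\varepsilon/3$ and $K_1=K+\eta B_{Z^*}$. Let $M\ge\eta$ bound the norm on $K_1$. Choose $r>0$ such that $2r<\varepsilon$, $3Mr<\varepsilon$, and (3) holds for $\|h\|\le2r$.

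*Step 1. A Lipschitz regularization.* Define
$$g(z)=\inf\{f(w)+\sigma_{K_1}(z-w):\ \|w-x\|\le2r\}.$$
Clearly $g(z)\le f(x)+M\|z-x\|$. By (3), for $\|w-x\|\le 2r$,
$$f(w)+\sigma_{K_1}(z-w)\ge f(x)+\eta\|w-x\|-M\|z-x\|.$$
Thus $g$ is finite, and $g(z')-g(z)\le\sigma_{K_1}(z'-z)$ for all $z,z'$.

Let $O=B(x,\eta r/(4M))$. If $z\in O$ and $w$ attains the infimum defining $g(z)$ up to $\eta r/2$, the two estimates above give

$$\|w-x\|<r\quad\text{and}\quad f(w)\le f(x)+(M+\eta)r\le f(x)+2Mr. \tag{4}$$

*Step 2. Choice of a slice.* For $e\in Z$, set
$$q(e)=\sup\Big\{\frac{g(z+te)-g(z)}{t}:\ t>0,\ z\in O,\ z+te\in O\Big\}.$$
The function $q$ is finite and positively homogeneous, and $q\le\sigma_{K_1}$. It is also subadditive. Indeed, a segment $[z,z+t(e+e')]\subseteq O$ can be replaced by a staircase with alternating steps $te/n$ and $te'/n$, which lies in $O$ for large $n$. Summing the increments of $g$ along it gives
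$$g(z+t(e+e'))-g(z)\le t(q(e)+q(e')).$$
Consequently $q=\sigma_C$ for some $C\in\mathcal K$ with $C\subseteq K_1$, and

$$g(z')-g(z)\le\sigma_C(z'-z)\quad\text{for all }z,z'\in O. \tag{5}$$

By (i), there is a slice $S=S(C,e,\alpha)$ with $\operatorname{diam}_\rho S\le\eta$. Put $\theta=\alpha/(2M)$. If $t>0$ and $\|h\|\le t\theta$, every maximizer $\xi$ of $\langle\cdot,te-h\rangle$ on $C$ satisfies $\langle\xi,e\rangle\ge\sigma_C(e)-2M\theta$, so it belongs to $S$. Therefore

$$\sigma_C(te-h)\le t\sigma_C(e)-m_S(h)\quad\text{whenever }\|h\|\le t\theta. \tag{6}$$

*Step 3. Return to $f$.* Put $\beta=\eta\theta/4$. Choose $t>0$ and $z_0$ with $z_0,z_0+te\in O$ and

$$g(z_0+te)-g(z_0)\ge t(\sigma_C(e)-\beta). \tag{7}$$

If the segment $[z_0,z_0+te]$ is divided into equal parts, one of the parts again satisfies (7). We may therefore assume that $t\theta\le r$ and $z_0+t\theta B_Z\subseteq O$.

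Let $w_0$ attain the infimum defining $g(z_0)$ up to $t\beta$. Since $t\beta\le\eta r/4$, the point $w_0$ satisfies (4). For $\|h\|\le t\theta$, the point $w_0+h$ is admissible in the definition of $g$, and (5)–(7) yield
$$f(w_0+h)+\sigma_{K_1}(z_0-w_0)\ge g(z_0+h)\ge g(z_0+te)-\sigma_C(te-h)\ge g(z_0)-t\beta+m_S(h).$$
Hence the l.s.c. function $\psi(h)=f(w_0+h)-m_S(h)$ satisfies
$$\psi(h)\ge\psi(0)-2t\beta=\psi(0)-\eta t\theta/2\quad\text{on }t\theta B_Z.$$
Ekeland's principle gives $h_0$ with $\|h_0\|\le t\theta/2$ and $\psi(h_0)\le\psi(0)$ which minimizes $\psi+\eta\|\cdot-h_0\|$ on this ball.

Put $u=w_0+h_0$. Since $m_S$ is superadditive, for small $k$ we have
$$f(u+k)-f(u)\ge m_S(h_0+k)-m_S(h_0)-\eta\|k\|\ge m_S(k)-\eta\|k\|.$$
So $K'=S+\eta B_{Z^*}$ supports $f$ at $u$. It is contained in $K+2\eta B_{Z^*}$ and has $\rho$-diameter at most $3\eta=\varepsilon$.

Finally, $\|u-x\|<2r$. By (3) and (4),
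$$f(x)-2Mr\le f(u)\le f(w_0)+m_S(h_0)\le f(x)+3Mr.$$
Thus $u\in U(f,x,\varepsilon)$. □

Statement (ii) holds *simultaneously for any finite number $n$ of dentable gauges*. To see this, apply it $n$ times with tolerance $\varepsilon/(2n)$, and note that adding $\eta B_{Z^*}$ to a set increases its diameter in any gauge by at most $2\eta$.

Every dual space carries many dentable gauges.

**Lemma 2** *(a) For a nonempty set $D\subseteq B_Z$, let $s_D(\xi)=\sup_{h\in D}\langle\xi,h\rangle$. Then $|s_D(\xi)-s_D(\zeta)|$ is a dentable gauge. In particular, so are $|\langle\xi-\zeta,h\rangle|$ for $h\in B_Z$, and*
$$\nu(\xi,\zeta):=\big|\,\|\xi\|-\|\zeta\|\,\big|.$$

*(b) If $T:Z_0\to Z$ is linear with $\|T\|\le1$ and $\rho$ is a dentable gauge on $Z_0^*$, then $\rho(T^*\xi,T^*\zeta)$ is a dentable gauge on $Z^*$.*

*(c) A gauge of the form $\sum_j\lambda_j\rho_j$, with dentable gauges $\rho_j$ and a summable sequence $\lambda_j\ge0$, is dentable.*

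*Proof.* (a) Given $C\in\mathcal K$, put $a=\sup_Cs_D$ and choose $h\in D$ with $\sigma_C(h)>a-\varepsilon$. On $S(C,h,\varepsilon)$ one has $a-2\varepsilon\le s_D\le a$.

(b) The operator $T^*$ maps $S(C,Te,\alpha)$ onto $S(T^*C,e,\alpha)$.

(c) The series converges uniformly on bounded sets. So Theorem 1(ii) for the sum follows from its simultaneous version for finitely many $\rho_j$. □

## 3 Subdifferential calculus and error bounds

Let $\rho$ be a gauge on $Z^*$. For a finite set $H\subseteq B_Z$ and $\varepsilon>0$, put
$$V(\xi,H,\varepsilon)=\{\zeta\in Z^*:\ \rho(\zeta,\xi)<\varepsilon,\ \nu(\zeta,\xi)<\varepsilon,\ |\langle\zeta-\xi,h\rangle|<\varepsilon\ \text{ for }h\in H\}.$$
These sets form neighborhood bases of a topology $\tau_\rho$ lying between the weak* and the norm topologies. Note that
$$V(\xi,H,\varepsilon)+\eta B_{Z^*}\subseteq V(\xi,H,\varepsilon+\eta).$$

For $x\in\operatorname{dom}f$, we define $\partial_\rho f(x)$ by

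$$\xi\in\partial_\rho f(x)\iff\begin{array}{l}\text{for all }H\text{ and }\varepsilon,\text{ some }K\subseteq V(\xi,H,\varepsilon)\\ \text{supports }f\text{ at a point of }U(f,x,\varepsilon).\end{array} \tag{8}$$

Outside $\operatorname{dom}f$ we set $\partial_\rho f(x)=\emptyset$.

The main case is $\rho=0$, for which we write $\kappa$ and $\partial_\kappa$. Thus $\kappa$-convergence means weak* convergence together with convergence of the norms. When $\tau_\rho$ is the norm topology, (8) says that for each $\varepsilon$ the functional $\xi$ is a Fréchet $\varepsilon$-subgradient at some point of $U(f,x,\varepsilon)$. In particular, in finite dimensions $\partial_\kappa$ is the limiting subdifferential [17].

The *$\tau_\rho$-closure* of $\partial f$ at $x$ is the set of $\tau_\rho$-limits of nets $\xi_i\in\partial f(x_i)$ with $x_i\to x$ and $f(x_i)\to f(x)$.

**Theorem 3** *Let $Z$ be a Banach space and $\rho$ a gauge on $Z^*$. Then $\partial_\rho$ is an abstract subdifferential if and only if $\rho$ is dentable. In particular, $\partial_\kappa$ is an abstract subdifferential on every Banach space. For dentable $\rho$, the following statements hold.*

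*(a) Let $f_0,\dots,f_k$ be l.s.c., with $f_1,\dots,f_k$ Lipschitz near $x$, and let $\xi\in\partial_\rho(f_0+\dots+f_k)(x)$. For all $H$ and $\varepsilon$ there are $u_i\in U(f_i,x,\varepsilon)$ and $\xi_i\in\partial_\rho f_i(u_i)$ such that*
$$\xi_0+\dots+\xi_k\in V(\xi,H,\varepsilon).$$

*(b) For l.s.c. $f$, the mapping $\partial_\rho f$ contains the Fréchet subdifferential and equals its own $\tau_\rho$-closure. It is contained in the $\tau_\rho$-closure of $\partial f$ for every abstract subdifferential $\partial$.*

We need two lemmas. The first produces a subgradient from a supporting set.

**Lemma 4** *Let $\rho$ be dentable, and let $K$ support an l.s.c. function $f$ at $x$. For every $\varepsilon>0$ there is $u\in U(f,x,\varepsilon)$ with*
$$\partial_\rho f(u)\cap(K+\varepsilon B_{Z^*})\ne\emptyset .$$

*Proof.* Start with $u_0=x$, $K_0=K$ and $\varepsilon_0=\varepsilon/4$. Suppose that $u_{j-1}$, $K_{j-1}$ and $\varepsilon_{j-1}$ are given. By Theorem 1, applied to $\rho$ and $\nu$, there is a set $K_j\subseteq K_{j-1}+\varepsilon_{j-1}B_{Z^*}$ which supports $f$ at some $u_j\in U(f,u_{j-1},\varepsilon_{j-1})$ and has $\rho$- and $\nu$-diameters at most $\varepsilon_{j-1}$. Then choose $0<\varepsilon_j\le\varepsilon_{j-1}/2$ such that
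$$f\ge f(u_j)-\varepsilon_{j-1}\quad\text{on }u_j+2\varepsilon_jB_Z.$$

The sequence $(u_j)$ converges to a point $u$ with $\|u-u_j\|\le2\varepsilon_j$, and $(f(u_j))$ converges. Lower semicontinuity and the choice of $\varepsilon_j$ give $f(u)=\lim f(u_j)$. Hence $u\in U(f,x,\varepsilon)$.

The sets $L_j=K_j+2\varepsilon_jB_{Z^*}$ are weak* compact and decreasing, and their $\rho$- and $\nu$-diameters tend to zero.

For each $j$ and each finite $H\subseteq B_Z$, apply Theorem 1 again. We obtain a set $K_{j,H}\subseteq L_j$ which supports $f$ at a point of $U(f,u_j,\varepsilon_j)$ and on which every $\langle\cdot,h\rangle$, $h\in H$, oscillates by at most $\varepsilon_j$. Pick $\xi_{j,H}\in K_{j,H}$, and let $\xi$ be a weak* cluster point of this bounded net. Then $\xi\in L_j$ for all $j$. In particular, $\xi\in K+\varepsilon B_{Z^*}$.

Now fix $H$ and $\delta>0$. There are pairs $(j,H')$ with $H'\supseteq H$ and $j$ arbitrarily large such that $|\langle\xi_{j,H'}-\xi,h\rangle|<\delta/2$ for $h\in H$. Both $\xi$ and $K_{j,H'}$ lie in $L_j$. So for such a pair with $j$ large, $K_{j,H'}$ is contained in $V(\xi,H,\delta)$ and supports $f$ at a point of $U(f,u,\delta)$. Thus $\xi\in\partial_\rho f(u)$. □

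**Lemma 5** *Let $Z=Z_0\times\dots\times Z_k$, let $\rho_i$ be gauges on $Z_i^*$, and put $\rho(\xi,\zeta)=\sum_i\rho_i(\xi_i,\zeta_i)$. Then $\tau_\rho$ is the product of the topologies $\tau_{\rho_i}$. If $\Phi(z)=\sum_if_i(z_i)$ with l.s.c. functions $f_i$, then*
$$\partial_\rho\Phi(z)\subseteq\prod_i\partial_{\rho_i}f_i(z_i).$$

*Proof.* Each $\|\xi_i\|$ is weak* l.s.c. Along a weak* convergent net, the sum of these norms therefore converges to its value at the limit if and only if each term does. This proves the first assertion.

If $K$ supports $\Phi$ at $u$, then its $i$-th projection supports $f_i$ at $u_i$. Moreover, $u\to z$ and $\Phi(u)\to\Phi(z)$ force $f_i(u_i)\to f_i(z_i)$, by lower semicontinuity. The inclusion now follows from (8). □

*Proof of Theorem 3.* If $\rho$ is not dentable, the proof of $(ii)\Rightarrow(i)$ in Theorem 1 shows that $\partial_\rho m_C$ is empty everywhere for some $C\in\mathcal K$. Then (C3) fails for $f=m_C$ and $g=-m_C$. From now on, let $\rho$ be dentable.

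(a) Put $f=\sum f_i$, and let $L$ be a Lipschitz constant of $f_1,\dots,f_k$ near $x$. For small $\eta>0$, take $K\subseteq V(\xi,H,\eta)$ supporting $f$ at $u\in U(f,x,\eta)$. The function $\Phi(z_0,\dots,z_k)=\sum f_i(z_i)$ satisfies, for small $h_0,\dots,h_k$,
$$\Phi(u+h_0,\dots,u+h_k)\ge\Phi(u,\dots,u)+m_K(h_0)-L\sum_{i\ge1}\|h_i-h_0\|.$$
This means that $\Phi$ is supported at $(u,\dots,u)$ by
$$\widetilde K=\Big\{\Big(\zeta-\sum_{i\ge1}\zeta_i,\ \zeta_1,\dots,\zeta_k\Big):\ \zeta\in K,\ \|\zeta_i\|\le L\Big\}.$$

The gauge $\sum_i\rho(\xi_i,\zeta_i)$ is dentable by Lemma 2. Lemmas 4 and 5 give $(u_0,\dots,u_k)\in U(\Phi,(u,\dots,u),\eta)$ and $\xi_i\in\partial_\rho f_i(u_i)$ such that $(\xi_0,\dots,\xi_k)$ is within $\eta$ of $\widetilde K$. Hence
$$\sum_i\xi_i\in K+\eta B_{Z^*}\subseteq V(\xi,H,2\eta).$$
We also have $\|u_i-x\|<2\eta$ and $|\sum_if_i(u_i)-f(x)|<2\eta$. Since $f_1,\dots,f_k$ are continuous at $x$, all the relations $u_i\in U(f_i,x,\varepsilon)$ hold when $\eta$ is small.

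Next we check the axioms. Condition (C2) is evident. The set $\{0\}$ supports a function at each of its finite local minima. So (C3) is the case $\xi=0$ of (a), because $\nu(\zeta,0)=\|\zeta\|$. If $K$ supports an indicator function, so does $tK$ for $t\ge0$. The homogeneity of $\rho$ then gives the cone property.

For (C1), let $f$ be l.s.c. and convex. A convex subgradient is a supporting singleton, so it belongs to $\partial_\rho f(x)$. Conversely, if $K$ supports $f$ at $u$, convexity gives $f(z)\ge f(u)+m_K(z-u)$ for every $z$. Suppose that $K\subseteq V(\xi,H,\varepsilon)$, $u\in U(f,x,\varepsilon)$, $z\ne x$ and $(z-x)/\|z-x\|\in H$. Then
$$f(z)\ge f(x)-\varepsilon+\langle\xi,z-x\rangle-\varepsilon\|z-x\|-\varepsilon(\|\xi\|+\varepsilon).$$
Letting $\varepsilon\downarrow0$ proves (C1).

(b) If $\xi$ is a Fréchet subgradient at $x$, then $\xi+\varepsilon B_{Z^*}$ supports $f$ at $x$ for all $\varepsilon>0$. Closedness follows directly from (8).

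Finally, let $\partial$ be an abstract subdifferential, and let $K\subseteq V(\xi,H,\varepsilon)$ support $f$ at $u\in U(f,x,\varepsilon)$. Then $f+\sigma_K(u-\cdot)$ has a local minimum at $u$, and all subgradients of the second term lie in $-K$. By (C1) and (C3), $\partial f(u')$ meets $K+\varepsilon B_{Z^*}\subseteq V(\xi,H,2\varepsilon)$ for some $u'\in U(f,x,2\varepsilon)$. This proves the last assertion. □

When $Z$ is Asplund and $\rho$ is the norm distance, (a) is the $\varepsilon$-subgradient form of Fabian's fuzzy sum rule ([7], [17]). The proof above uses neither renorming nor separable reduction. Two further rules follow.

**Proposition 6** *Let normal cones and coderivatives be those of $\partial_\kappa$.*

*(a) For l.s.c. $f$, one has $\xi\in\partial_\kappa f(x)$ if and only if $(\xi,-1)\in N(\operatorname{epi}f,(x,f(x)))$.*

*(b) Let $G:X\to Y$ be continuous, $g:Y\to\mathbb R$ locally Lipschitz, and $x^*\in\partial_\kappa(g\circ G)(x)$. For every $\kappa$-neighborhood $V$ of $x^*$ and every $\varepsilon>0$, there are $u\in B(x,\varepsilon)$, $v\in B(G(x),\varepsilon)$ and $y^*\in\partial_\kappa g(v)+\varepsilon B_{Y^*}$ such that $D^*G(u,G(u))(y^*)$ meets $V$.*

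*Proof.* (a) If $K$ supports $f$ at $u$, then $K\times\{-1\}$ supports $\delta_{\operatorname{epi}f}$ at $(u,f(u))$. This gives one implication.

Conversely, let $L$ support $\delta_{\operatorname{epi}f}$ at $(u,a)$, with $s>1/2$ for all $(\zeta,-s)\in L$. Testing downward vertical displacements shows that $a=f(u)$. The set $K=\{\zeta/s:(\zeta,-s)\in L\}$ belongs to $\mathcal K$, and it supports $f$ at $u$. Otherwise there would be arbitrarily small $(h,t)$ with $f(u+h)-f(u)\le t<m_K(h)$. These would satisfy $(u+h,a+t)\in\operatorname{epi}f$ and $m_L(h,t)>0$, a contradiction. Since $(\zeta,s)\mapsto\zeta/s$ is $\kappa$-continuous at $(\xi,1)$, the other implication follows.

(b) Put $\psi(x,y)=\delta_{\operatorname{gph}G}(x,y)+g(y)$. If $K$ supports $g\circ G$ at $u$, then $K\times\{0\}$ supports $\psi$ at $(u,G(u))$. Hence $(x^*,0)\in\partial_\kappa\psi(x,G(x))$. Apply Theorem 3(a) with the neighborhood $V\times\varepsilon B_{Y^*}$. By Lemma 5, the subgradients of $(x,y)\mapsto g(y)$ lie in $\{0\}\times\partial_\kappa g(y)$, and the assertion follows. □

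For $x\in\operatorname{dom}f$, the strong slope is
$$|\nabla f|(x)=\limsup_{u\to x}\frac{[f(x)-f(u)]_+}{\|u-x\|}.$$
A general abstract subdifferential only gives lower estimates for infima of slopes. For $\partial_\rho$ there is equality.

**Theorem 7** *Let $f$ be l.s.c. on a Banach space $Z$, let $\rho$ be a dentable gauge, and let $O\subseteq Z\times\mathbb R$ be open. Then*
$$\inf_{(x,f(x))\in O}|\nabla f|(x)=\inf_{(x,f(x))\in O}d(0,\partial_\rho f(x)).$$

*Proof.* If $|\nabla f|(x)<a$, then $aB_{Z^*}$ supports $f$ at $x$. Lemma 4 gives a subgradient of norm at most $a+\varepsilon$ at a point of $U(f,x,\varepsilon)$.

If $\xi\in\partial_\rho f(x)$, then a subset of $(\|\xi\|+\varepsilon)B_{Z^*}$ supports $f$ at some $u\in U(f,x,\varepsilon)$. Hence $|\nabla f|(u)\le\|\xi\|+\varepsilon$. □

**Corollary 8** *For an l.s.c. function $f$ on a Banach space and $m>0$, the following statements are equivalent.*

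*(i) $m\,d(x,\{f\le t\})\le f(x)-t$ whenever $0\le t<f(x)<+\infty$.*

*(ii) $\|\xi\|\ge m$ whenever $f(x)>0$ and $\xi\in\partial_\kappa f(x)$.*

*Proof.* By Azé & Corvellec [1], (i) holds if and only if $|\nabla f|\ge m$ on $\{0<f<+\infty\}$. (For one direction let $t\uparrow f(x)$; for the other apply Ekeland's principle to $[f-t]_+$.) Now use Theorem 7 with $O=Z\times(0,+\infty)$. □

## 4 Implicit multifunction theorems

Let $X,Y$ be Banach spaces, $P$ a topological space and $F:X\times P\rightrightarrows Y$. Write $F_p=F(\cdot,p)$ and
$$S(y,p)=\{x\in X:\ y\in F(x,p)\}.$$
In this section, normal cones and coderivatives are those of $\partial_\kappa$ on $X\times Y$ or, more generally, of $\partial_\rho$ for a fixed dentable gauge $\rho$.

**Theorem 9** *Let $X,Y$ be arbitrary Banach spaces. Assume that*

*(a) $\bar y\in F(\bar x,\bar p)$;*

*(b) $p\rightrightarrows F(\bar x,p)$ is lower semicontinuous at $\bar p$;*

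*(c) $F_p$ is closed for all $p$ near $\bar p$.*

*Then for every $m>0$ the following statements are equivalent.*

*(i) For all $(x,p,y)$ near $(\bar x,\bar p,\bar y)$,*
$$m\,d(x,S(y,p))\le d(y,F(x,p)).$$

*(ii) For all $(x,p,y)\in\operatorname{gph}F$ near $(\bar x,\bar p,\bar y)$,*
$$\|x^*\|\ge m\|y^*\|\quad\text{whenever }x^*\in D^*F_p(x,y)(y^*).$$

*In particular, every closed multifunction $F:X\rightrightarrows Y$ satisfies, at every point of its graph,*

$$1/\operatorname{reg}F(\bar x,\bar y)=c_{\partial_\rho}F(\bar x,\bar y). \tag{9}$$

The implication $(ii)\Rightarrow(i)$ is the known one ([2], [20]), and we include its proof for completeness. Both directions come from the following lemma, whose constants do not depend on the multifunction.

**Lemma 10** *Let $G:X\rightrightarrows Y$ be closed and $m>0$. Put $\Omega_\delta=\operatorname{gph}G\cap(B(\bar x,\delta)\times B(\bar y,\delta))$ and consider the properties*

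*$(P_\delta)$ $\ m\,d(x,G^{-1}(v))\le\|v-y\|$ for all $(x,y)\in\Omega_\delta$ and $v\in B(\bar y,\delta)$;*

*$(D_\delta)$ $\ \|x^*\|\ge m\|y^*\|$ for every normal $(x^*,y^*)$ to $\operatorname{gph}G$ at a point of $\Omega_\delta$.*

*Then $(P_\delta)\Rightarrow(D_\delta)\Rightarrow(P_r)$, where $r=\delta/(3+2/m)$.*

*Proof.* Assume $(P_\delta)$, and let $(x^*,y^*)$ be a normal at a point of $\Omega_\delta$. Fix a unit vector $e\in Y$ and $\varepsilon>0$. By Lemma 5, the function $(u^*,v^*)\mapsto\|u^*\|$ is $\kappa$-continuous, hence $\tau_\rho$-continuous. So there is a set $K$ supporting $\delta_{\operatorname{gph}G}$ at some $(x,y)\in\Omega_\delta$ such that
$$\|u^*\|\le\|x^*\|+\varepsilon\quad\text{and}\quad\langle v^*,e\rangle\ge\langle y^*,e\rangle-\varepsilon\quad\text{for all }(u^*,v^*)\in K.$$
For small $t>0$, property $(P_\delta)$ gives $h$ with $\|h\|\le(1+\varepsilon)t/m$ and $(x+h,y+te)\in\operatorname{gph}G$. By (3),
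$$0\ge m_K(h,te)\ge t(\langle y^*,e\rangle-\varepsilon)-(\|x^*\|+\varepsilon)(1+\varepsilon)t/m.$$
Divide by $t$, let $\varepsilon\downarrow0$ and take the supremum over $e$. This gives $(D_\delta)$.

Now assume $(D_\delta)$, and let $(x_0,y_0)\in\Omega_r$ and $v\in B(\bar y,r)$. Take $m'<m$ so close to $m$ that $\|y_0-v\|/m'<2r/m$. Then take $\eta>0$ with $m'+\eta<m(1-2\eta)$.

Apply Ekeland's principle to $(x,y)\mapsto\|y-v\|$ on $\operatorname{gph}G$, with the complete metric $m'\|x-x'\|+\eta\|y-y'\|$. We obtain $(x_1,y_1)\in\operatorname{gph}G$ such that
$$\|y_1-v\|+m'\|x_1-x_0\|\le\|y_0-v\|,$$
and $(x_1,y_1)$ minimizes over $\operatorname{gph}G$ the convex Lipschitz function
$$g(x,y)=\|y-v\|+m'\|x-x_1\|+\eta\|y-y_1\|.$$
In particular, $(x_1,y_1)\in\Omega_\delta$.

Suppose that $y_1\ne v$. Then all subgradients $(u^*,v^*)$ of $g$ near $(x_1,y_1)$ satisfy $\|u^*\|\le m'$ and $\|v^*\|\ge1-\eta$. By (C1) and (C3), there is a normal at a point of $\Omega_\delta$ with $\|x^*\|\le m'+\eta$ and $\|y^*\|\ge1-2\eta$. This contradicts $(D_\delta)$.

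Hence $y_1=v$, and $m'd(x_0,G^{-1}(v))\le\|y_0-v\|$. Let $m'\uparrow m$. □

*Proof of Theorem 9.* Statement (i) gives $(P_\delta)$ for $F_p$, with one $\delta$ for all $p$ near $\bar p$. So (ii) follows from Lemma 10.

Conversely, (ii) gives $(P_r)$ for $F_p$, with one $r$ for all $p$ near $\bar p$. Choose $s>0$ with $(m+2)s\le r/2$. By (a) and (b), $F(\bar x,p)$ meets $B(\bar y,s)$ for $p$ near $\bar p$. For such $p$, and for $x\in B(\bar x,s)$ and $v\in B(\bar y,s)$, property $(P_r)$ gives
$$m\,d(x,S(v,p))\le ms+m\,d(\bar x,S(v,p))\le(m+2)s\le r/2.$$
Let $y\in F(x,p)$. If $y\in B(\bar y,r)$, then $m\,d(x,S(v,p))\le\|v-y\|$ by $(P_r)$. Otherwise $\|v-y\|\ge r/2$, and the same inequality follows from the last display. Taking the infimum over $y$ proves (i).

Formula (9) is the case where $P$ is a singleton. □

**Remark 11** Conditions (C1) and (C3) do not depend on the choice of an equivalent norm. The only other property of the norms used above is the $\tau_\rho$-continuity of $(x^*,y^*)\mapsto\|x^*\|$. Thus Lemma 10 and Theorem 9 remain true, with $\partial_\rho$ unchanged, after any equivalent renorming of $Y$. They also remain true after any equivalent renorming of $X$ that preserves this continuity.

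**Corollary 12** *Let $X,Y$ be Banach spaces, and use the subdifferential $\partial_\kappa$.*

*(a) Let $P$ be a Banach space, let $F:X\times P\rightrightarrows Y$ be closed with $\bar y\in F(\bar x,\bar p)$, and let $a,b>0$. The estimate*
$$d(x,S(y',p'))\le a\|y'-y\|+b\|p'-p\|$$
*holds for all $(x,p,y)\in\operatorname{gph}F$ near $(\bar x,\bar p,\bar y)$ and all $(p',y')$ near $(\bar p,\bar y)$ if and only if*
$$\|y^*\|\le a\|x^*\|\quad\text{and}\quad\|p^*\|\le b\|x^*\|$$
*for all normals $(x^*,p^*,y^*)$ to $\operatorname{gph}F$ at points near $(\bar x,\bar p,\bar y)$.*

*(b) If $\dim Y<\infty$, a closed multifunction $F:X\rightrightarrows Y$ is metrically regular at $(\bar x,\bar y)\in\operatorname{gph}F$ if and only if $0\in D^*F(\bar x,\bar y)(y^*)$ implies $y^*=0$.*

*Proof.* (a) Regard $\operatorname{gph}F$ as the graph of a multifunction $X\rightrightarrows P\times Y$, and give the range the norm $b\|p\|+a\|y\|$. Apply Lemma 10 and Remark 11 with $m=1$.

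(b) Necessity follows from (9). If $F$ is not metrically regular, (9) gives normals $(x_n^*,-y_n^*)$ at points tending to $(\bar x,\bar y)$, with $\|x_n^*\|\to0$ and $\|y_n^*\|=1$. A subsequence converges in norm. By Theorem 3(b), its limit is a normal at $(\bar x,\bar y)$. □

**Example 13** On $X=\ell_1$, consider the $1$-Lipschitz function
$$f(x)=\sum_n(-1)^n[x_n]_+.$$
Increasing $x_n$ by $t+[-x_n]_+$, where $t>0$, changes $f$ by $(-1)^nt$. Since $x_n\to0$, we get $d(x,f^{-1}(y))=|y-f(x)|$. So $\operatorname{reg}f=1$ and $|\nabla f|=1$ everywhere.

The Fréchet subdifferential of $f$ is empty everywhere, because
$$f(x+te_n)+f(x-te_n)-2f(x)\to-t\quad\text{along odd }n.$$

If $x$ has no zero coordinate, then $f$ has a Hadamard derivative $f'(x)$. This derivative vanishes when all coordinates of $x$ are negative. At such points $(0,-1)$ is a Dini–Hadamard normal to the graph, and hence a Clarke normal. It is also an approximate normal, since the distance to the graph in the sum norm is $|y-f(x)|$. For these three subdifferentials, the right-hand side of (2) at the origin is therefore $0$.

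Now consider $\partial_\kappa f(x)$ at a point with no zero coordinate. Testing (3) along $\pm e_n$ gives $\partial_\kappa f(x)\subseteq\{f'(x)\}$. The sets
$$\{\xi\in B_{\ell_\infty}:\ \xi_n=f'(x)_n\text{ for }n\le j\}$$
support $f$ at $x$. If some coordinate of $x$ is positive, they lie in the unit sphere for large $j$, and so $\partial_\kappa f(x)=\{f'(x)\}$. If all coordinates are negative, then $\partial_\kappa f(x)=\emptyset$ by Theorem 7. Among these derivatives, $\partial_\kappa$ thus keeps exactly those whose norm equals the slope.

## 5 Coderivative conditions under perturbation

We now ask how far exactness is compatible with the rule

$$D^*(F+g)(x,y+g(x))(y^*)=D^*F(x,y)(y^*)+A^*y^*. \tag{10}$$

Here $F:X\rightrightarrows Y$ is closed, and $g:X\to Y$ is continuous and strictly differentiable at $x$ with derivative $A$.

**Theorem 14** *Let $X,Y$ be Banach spaces, and let $\mathcal A$ be a norm-separable linear space of bounded operators from $X$ to $Y$. There is a dentable gauge $\rho$ such that $\partial_\rho$ satisfies both (9) and, for every $A\in\mathcal A$, the rule (10).*

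*Consequently, if $F$ is closed, $\bar y\in F(\bar x)$, and $g$ is continuous and strictly differentiable at $\bar x$ with derivative $A\in\mathcal A$, then*
$$\frac1{\operatorname{reg}(F+g)(\bar x,\bar y+g(\bar x))}=\sup_{\delta>0}\ \inf\left\{\|x^*+A^*y^*\|:\begin{array}{l}(x,y)\in\operatorname{gph}F\cap B((\bar x,\bar y),\delta),\\ x^*\in D^*F(x,y)(y^*),\ \|y^*\|=1\end{array}\right\}.$$

*Proof.* Put $\Lambda_A(x^*,y^*)=(x^*-A^*y^*,y^*)$. We first show that *(10) holds for $\partial_\rho$ whenever $\Lambda_A$ is a $\tau_\rho$-homeomorphism*.

Let $\xi$ be normal to $\operatorname{gph}F$ at $(x,y)$, put $M=\|\xi\|+1$, and fix $H$ and $\varepsilon$. There is a set $K$, bounded by $M$, which supports $\delta_{\operatorname{gph}F}$ at a point $(u,v)$ as close to $(x,y)$ as we wish, and which satisfies $\Lambda_AK\subseteq V(\Lambda_A\xi,H,\varepsilon)$. We may assume that $g-A$ is $(\varepsilon/M)$-Lipschitz near $u$.

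Let $(u+h,v+g(u)+k)\in\operatorname{gph}(F+g)$ with $(h,k)$ small. Then $(h,\,k-g(u+h)+g(u))$ is a small displacement from $(u,v)$ within $\operatorname{gph}F$. Hence some $(u^*,v^*)\in K$ satisfies
$$\langle u^*,h\rangle+\langle v^*,k-Ah\rangle\le\varepsilon\|h\|.$$
So $\Lambda_AK+\varepsilon B_{(X\times Y)^*}$ supports $\delta_{\operatorname{gph}(F+g)}$ at $(u,v+g(u))$. It follows that $\Lambda_A\xi$ is normal to $\operatorname{gph}(F+g)$ at $(x,y+g(x))$. The same argument for $F+g$ and $-g$ gives the reverse inclusion, and (10) follows.

Now let $(A_j)_{j\ge1}$ be dense in $\mathcal A$, and put
$$s_j(x^*,y^*)=\frac{\|x^*+A_j^*y^*\|}{1+\|A_j\|},\qquad\rho(\xi,\zeta)=\sum_j2^{-j}|s_j(\xi)-s_j(\zeta)|.$$
We have $s_j=s_D$ for $D=\{(h,A_jh)/(1+\|A_j\|):h\in B_X\}$. So $\rho$ is a dentable gauge by Lemma 2.

Nets that converge in $\tau_\rho$ are eventually bounded. Therefore $\tau_\rho$-convergence amounts to weak* convergence together with convergence of $\|y^*\|$ and of $\|x^*+A^*y^*\|$ for every $A\in\mathcal A$. Since $\mathcal A$ is a linear space, each $\Lambda_A$ with $A\in\mathcal A$ is a homeomorphism.

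The last formula follows by applying (9) and (10) to $F+A$. Indeed, adding a mapping with zero strict derivative does not change the modulus of regularity, by the extended Lyusternik–Graves theorem [5]. □

Our last theorem shows that separability cannot be dropped in Theorem 14. It also shows that the dependence on the norm cannot be avoided by a different construction.

**Theorem 15** *For Banach spaces $X$ and $Y$, the following statements are equivalent.*

*(i) $X$ is Asplund.*

*(ii) Some abstract subdifferential on $X\times Y$ gives equality in (2) for all closed $F$ and all equivalent norms on $X$ and $Y$, and satisfies (10) for all compact $A$.*

*(iii) Some abstract subdifferential on $X\times Y$ gives equality in (2) for all closed $F$ and all equivalent norms on $X$.*

*(iv) Some abstract subdifferential on $X\times Y$ satisfies (10) for all bounded linear $g$ of rank at most one, and has $c_\partial F(\bar x,\bar y)>0$ whenever $F$ is closed and metrically regular at $(\bar x,\bar y)$.*

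*Proof.* $(i)\Rightarrow(ii)$. The gauge $\rho((x^*,y^*),(u^*,v^*))=\|x^*-u^*\|$ is dentable by [19] and Lemma 2(b). Every equivalent dual norm of $x^*$ is $\tau_\rho$-continuous, so Remark 11 gives the equality.

If $A$ is compact, then $A^*$ is weak*-to-norm continuous on bounded sets. Hence $\Lambda_A$ is a $\tau_\rho$-homeomorphism, and (10) holds by the first part of the preceding proof.

Statement (ii) clearly implies (iii) and (iv). Suppose now that $X$ is not Asplund, and let $\partial$ be any abstract subdifferential on $X\times Y$. We show that $\partial$ has neither of the properties in (iii) and (iv).

By [19], there are a nonempty weak* compact convex set $C\subseteq X^*$ and $\delta>0$ such that every slice of $C$ has norm diameter greater than $8\delta$. Choose unit vectors $e\in Y$ and $e^*\in Y^*$ with $\langle e^*,e\rangle=1$. Define the closed multifunction
$$F(x)=\{y\in Y:\ \sigma_C(x)+\langle e^*,y\rangle\ge0\}.$$
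The convex Lipschitz function $\sigma_C(x)+\langle e^*,y\rangle$ attains its minimum over $\operatorname{gph}F$ at the origin. By (C1) and (C3), there are $(x_1,y_1)\in\operatorname{gph}F$ and

$$x^*\in D^*F(x_1,y_1)(y^*)\quad\text{with}\quad\|y^*-e^*\|<1/2. \tag{11}$$

*We claim that every slice of $C$ contains a point at distance greater than $\delta$ from $\mathbb Rx^*$.* This is clear if $x^*=0$. Otherwise, suppose that it fails for $S(C,z,\alpha)$, and take $h_0\in B_X$ with $\langle x^*,h_0\rangle\ge\|x^*\|/2$.

The convex function $\gamma(t)=\sigma_C(z+th_0)$ is differentiable at points $t$ arbitrarily close to $0$. Each $\xi\in S'=S(C,z+th_0,\alpha')$ satisfies
$$s\langle\xi,h_0\rangle\le\gamma(t+s)-\gamma(t)+\alpha'\quad\text{for all }s\in\mathbb R.$$
Choose such a point $t$ small, and then $\alpha'$ small. Then $S'\subseteq S(C,z,\alpha)$, and $\langle\cdot,h_0\rangle$ oscillates by at most $\delta$ on $S'$.

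The difference of two points of $S'$ has the form $\lambda x^*+\omega$ with $\|\omega\|\le2\delta$. Evaluating at $h_0$ gives $|\lambda|\,\|x^*\|/2\le3\delta$. Thus $S'$ has diameter at most $8\delta$, a contradiction. The claim is proved.

The distance from $\xi$ to $\mathbb Rx^*$ is the norm of the restriction of $\xi$ to $\ker x^*$. Applying the claim to $S(C,x,\alpha)$ and letting $\alpha\downarrow0$, we get
$$\sup\{\sigma_C(x+h):\ h\in\ker x^*,\ \|h\|\le r\}\ge\sigma_C(x)+\delta r\quad\text{for all }x\in X,\ r>0.$$
Since $d(y,F(x))=[-\sigma_C(x)-\langle e^*,y\rangle]_+$, it follows that

$$\inf\{\|h\|:\ h\in\ker x^*,\ y\in F(x+h)\}\le d(y,F(x))/\delta\quad\text{for all }(x,y). \tag{12}$$

Consider first the equivalent norm $|h|=\max\{\|h\|,n|\langle x^*,h\rangle|\}$ on $X$. It agrees with $\|\cdot\|$ on $\ker x^*$, so (12) gives $1/\operatorname{reg}F(x_1,y_1)\ge\delta$ for this norm. The new dual norm of $x^*$ is at most $1/n$, so (11) gives $c_\partial F(x_1,y_1)\le2/n$. For large $n$, equality fails in (2). This rules out (iii).

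Consider next the operator
$$Ah=-\frac{\langle x^*,h\rangle}{\langle y^*,e\rangle}\,e,$$
which is well defined because $\langle y^*,e\rangle>1/2$. It vanishes on $\ker x^*$, so by (12) the multifunction $F+A$ is metrically regular at every point of its graph. But $x^*+A^*y^*=0$. If (10) holds, then (11) gives
$$0\in D^*(F+A)(x_1,y_1+Ax_1)(y^*)\quad\text{with }y^*\ne0.$$
Hence $c_\partial(F+A)(x_1,y_1+Ax_1)=0$, which rules out (iv). □
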